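# Asymptotic Efficiency of Single-Run Stochastic Approximation for Monotone Convex Queueing Networks with an Unknown Stability Region

Claude

*Autonomous unpublished manuscript*

**Abstract**

The central limit theorem of Tang, L'Ecuyer and Chen for the PARMSR (perturbation analysis Robbins-Monro single run) algorithm with averaging requires the system to be stable at every admissible parameter. We remove this requirement for max-plus queueing networks, including single-server, tandem and acyclic fork-join systems, whose service times are convex and nondecreasing in a parameter ranging over a box. The box may contain overloaded parameters, the run may start at one of them, and no stable parameter has to be known. We assume independent inputs satisfying moment and density conditions, unbounded interarrival times, a smooth convex operating cost, and a smooth nondegenerate interior optimizer. The unmodified algorithm, updated after every $L$ customers, then converges almost surely, and its average has the optimal rate and limit covariance for every $L$. The key step is a sample path inequality showing that the derivative estimator drives the network out of overload. Examples show that neither monotonicity nor convexity can be omitted.

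**Key words.** perturbation analysis, stochastic approximation, asymptotic efficiency, stability region, max-plus networks, regenerative processes.

## 1 Introduction

Let $\{J_t(\theta),\ t\ge1\}$ be the output of a stochastic system operated at a parameter $\theta$ in a compact convex set $D\subset\mathbb R^l$, and let $C(\theta)$ be a known operating cost. The problem is to find the minimizer $\theta^0$ of

$$\bar J(\theta)=\lim_{t\to\infty}\frac1t\sum_{s=1}^t \mathsf E[J_s(\theta)]+C(\theta).\tag{1.1}$$

We allow $\bar J(\theta)=\infty$ and call $\Theta=\{\theta\in D:\bar J(\theta)<\infty\}$ the *stability region*.

The PARMSR algorithm [19] observes one run of the system. After every $L$ observations it forms an infinitesimal perturbation analysis (IPA) estimate $f_{n+1}$ of the gradient $f=\nabla\bar J$ and sets

$$\theta_{n+1}=\Pi_D(\theta_n-a_nf_{n+1}),\qquad \bar\theta_n=\frac1n\sum_{j=1}^n\theta_j,\tag{1.2}$$

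where $\Pi_D$ is the nearest-point projection. Let $N_n=nL$ be the computing budget. For regenerative systems, Tang, L'Ecuyer and Chen [20, Theorems 4.1 and 5.1, Corollary 5.1] prove that

$$\sqrt{N_n}\,(\bar\theta_n-\theta^0)\xrightarrow{d}N(0,S^*),\qquad S^*=M^{-1}\Sigma M^{-1}.\tag{1.3}$$

Here $M$ is the Hessian of $\bar J$ at $\theta^0$, and $\Sigma$ is the asymptotic covariance of the IPA estimator at $\theta^0$. This is the covariance of the best tuned Robbins-Monro scheme for that estimator. As in [20], we call (1.3) *asymptotic efficiency*.

Conditions (A3) and (A9) of [20] bound the regenerative cycles uniformly over $D$, so $D$ must be chosen inside the stability region. That region depends on the arrival rate and the service distributions, which an on-line algorithm is not supposed to know. A cautious choice of $D$ may exclude the optimizer.

Stability at every admissible parameter is also assumed in the convergence proofs of [9] and [16], in the central limit theorems for Markovian noise of [4] and [12], and in recent work on learning in queues [5], [8], [17]. In particular, the functional central limit theorem of Li, Liang, Chen and Zhang [17] is applied to the single-server queue under uniform stability and exponential moments. Expanding truncations [1] use restarts and a known family of compact sets on which the system is ergodic. The closest work we know that admits unstable parameters is that of Comte, Jonckheere, Sanders and Senen-Cerda [10]. It gives high-probability guarantees for a different gradient method, started sufficiently near an optimizer.

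In this paper we prove (1.3) from every initial parameter, with no stability assumption beyond the finiteness of the optimal cost. The result, Theorem 3.1, concerns max-plus networks with monotone convex service times on a box $D$. It requires an interior nondegenerate optimizer and the input conditions of Section 3.1. The algorithm is exactly (1.2): it never tests for overload, and it never resets the parameter, the queues or the derivative estimator.

The difficulty is that an overloaded network need not regenerate. The IPA estimator can then grow without bound, the parameter need not vary slowly, and there is no mean field to follow. We use instead the fact that the derivative of a sojourn time is nonnegative. A coordinate of $\theta_n$ can therefore rise only slowly, and it can avoid its lower bound only if its derivative estimate has a bounded time average. Convexity turns this alternative into a bound on the sojourn times.

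The two updating rules compared in [20] cease to be equivalent in this setting. If updates are made only at regeneration times and a single queue starts in overload, then with positive probability no update is ever made.

The paper is arranged as follows. Section 2 shows, for a general regenerative system, that efficiency follows from local conditions once the run is known to return to a compact part of $\Theta$. Section 3 introduces the networks, states the main theorem and verifies the local conditions. Section 4 proves the return property, which is the main new step. Section 5 gives counterexamples.

## 2 Asymptotic Efficiency of the PARMSR Algorithm with Averaging under Local Stability

### 2.1 Model and Problem Formulation

Throughout, $c$ is a finite constant that may change from line to line, and a prime on a vector denotes its transpose.

Let (1.2) be adapted to a filtration, and let $0=k_0<k_1<\cdots$ be the stopping times, counted in iterations, at which the system regenerates. They may be infinite from some index on. Write $\mathcal F_m$ for the information at time $k_m$. On $\{k_m<\infty\}$, put

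$$\eta_{m+1}=k_{m+1}-k_m,\qquad R_{m+1}=\sum_{k_m<n\le k_{m+1}}(1+\|f_n\|),\qquad \zeta_{m+1}=\sum_{k_m<n\le k_{m+1}}\big(f_n-f(\theta_{k_m})\big).$$

The last variable is used only for finite cycles with $\theta_{k_m}\in\Theta$.

We assume that the conditional law of the cycle given $\mathcal F_m$ depends only on $(k_m,\theta_{k_m})=(k,\theta)$. We denote it by $P_{k,\theta}$, and omit the cycle index under this law. A cycle is *regular* if $R\le\sqrt k$. Let $(\eta^*,\zeta^*)$ equal $(\eta,\zeta)$ on a regular cycle and zero otherwise.

We use the following conditions.

**(A1).** For some $\nu\in(1/2,1)$, $0<a_n=O(n^{-\nu})$, and $0\le a_{n+1}^{-1}-a_n^{-1}\to0$.

**(A2).** $\bar J$ has a minimizer $\theta^0$ in the interior of $D$. It is finite and differentiable near $\theta^0$, and $f(\theta)=M(\theta-\theta^0)+O(\|\theta-\theta^0\|^2)$ with $M$ symmetric positive definite.

**(A3).** $\bar J$ is lower semicontinuous on $D$, $\Theta$ is open in $D$, and $\bar J$ is continuously differentiable on $\Theta$. For each compact $K\subset\Theta$ there is $B\ge0$ such that $\langle f(\theta)-f(y),\theta-y\rangle\ge-B\|\theta-y\|^2$ on $K$. The only $y\in\Theta$ with $\langle f(y),z-y\rangle\ge0$ for all $z\in D$ is $\theta^0$.

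**(A4).** For each compact $K\subset\Theta$ there are $p>2$, $\beta>1/2$, $k_K\ge1$ and $c$ such that, for $k\ge k_K$ and $\theta\in K$,

$$P_{k,\theta}(R>x)\le cx^{-p}\quad(0<x\le\sqrt k),\qquad \|\mathsf E_{k,\theta}\,\zeta^*\|\le ck^{-\beta}.$$

**(A5).** As $(k,\theta)\to(\infty,\theta^0)$, $\mathsf E_{k,\theta}\,\eta^*\to\bar\eta$ and $\mathsf E_{k,\theta}[\zeta^*(\zeta^*)']\to S$.

Conditions (A1) and (A2) are the step-size and smoothness conditions of [20]. By (A1), $1/a_n=o(n)$, $\sum a_n=\infty$, and $a_j/a_n\to1$ uniformly for $n\le j\le n+c/a_n$. The inequality in (A3) holds if $f$ is locally Lipschitz or if $\bar J$ is convex.

Conditions (A4) and (A5) are local forms of the cycle estimates in [20]; compare (3.23), (3.35) and condition (A8) there. They say nothing about cycles that start outside $\Theta$. They also allow a cycle that starts inside $\Theta$ to be infinite.

### 2.2 Limiting Behavior of the PARMSR Algorithm with Averaging

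Define the return event

$$\mathcal R=\Big\{k_m<\infty\text{ for all }m,\ \ \liminf_{m\to\infty}\bar J(\theta_{k_m})<\infty\Big\}.$$

**Theorem 2.1** *Suppose that (A1)–(A5) hold. Then:*

*(i) $\theta_n\to\theta^0$ a.s. on $\mathcal R$.*

*(ii) If $P(\mathcal R)=1$, then $\sqrt n(\bar\theta_n-\theta^0)\xrightarrow{d}N(0,\bar\eta^{-1}M^{-1}SM^{-1})$.*

Under uniform stability, $P(\mathcal R)=1$ holds trivially. The principle that recurrence to a domain of attraction gives convergence is that of Kushner and Clark [15]. Our proof uses the Moreau envelope as in Davis and Drusvyatskiy [11], the averaging weights of [6] and [18], and a decomposition over cycles as in [20].

Fix a compact $K\subset\Theta$. Let $\chi_m$ be the indicator of $\{k_K\le k_m<\infty,\ \theta_{k_m}\in K\}$, and let $I_m$ indicate that, in addition, cycle $m+1$ is regular. Put $\alpha_m=a_{k_m}$ and

$$\tilde\zeta_{m+1}=\chi_m\big(\zeta^*_{m+1}-\mathsf E[\zeta^*_{m+1}\mid\mathcal F_m]\big).$$

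A term carrying a zero indicator is read as zero. By (A4), $I_mR_{m+1}$ and the martingale differences $\tilde\zeta_{m+1}$ have bounded conditional moments of some order greater than 2. When $I_m=1$, we have $\zeta_{m+1}=\tilde\zeta_{m+1}+O(k_m^{-\beta})$.

**Lemma 2.1** *Almost surely, $I_m=\chi_m$ for all large $m$, and*

$$I_mR_{m+1}=o(\sqrt{k_m}),\qquad\sum_m I_m\alpha_mR_{m+1}^2/\sqrt{k_m}<\infty,\qquad\sum_mI_m\alpha_m^2R_{m+1}^2<\infty.\tag{2.1}$$

*If $I_m=1$, then $\|\theta_n-\theta_{k_m}\|\le\alpha_mR_{m+1}$ for $k_m\le n\le k_{m+1}$, and for every $y\in D$,*

$$\|\theta_{k_{m+1}}-y\|^2\le\|\theta_{k_m}-y\|^2-2\alpha_m\big\langle\eta_{m+1}f(\theta_{k_m})+\zeta_{m+1},\ \theta_{k_m}-y\big\rangle+c\alpha_m^2R_{m+1}^2.\tag{2.2}$$

**Proof.** Since $k_m\ge m$, (A4) gives $P(\chi_m=1,\ R_{m+1}>\epsilon\sqrt{k_m})\le c\epsilon^{-p}m^{-p/2}$ for $0<\epsilon\le1$. The Borel-Cantelli lemma proves the first two assertions. Both series in (2.1) have finite expectation by (A1).

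The projection is nonexpansive, so $\|\theta_{n+1}-\theta_n\|\le a_n\|f_{n+1}\|$ and

$$\|\theta_{n+1}-y\|^2\le\|\theta_n-y\|^2-2a_n\langle f_{n+1},\theta_n-y\rangle+a_n^2\|f_{n+1}\|^2.$$

Sum these over the cycle, and use $0\le\alpha_m-a_n\le c\alpha_m^2\eta_{m+1}$ and $\eta_{m+1}\le R_{m+1}$. □

**Lemma 2.2** *For $0\le j\le n$, let $A_{n,j}=a_j\sum_{i=j}^{n-1}\prod_{s=j+1}^i(I-a_sM)$ and $G_{n,j}=A_{n,j}-M^{-1}$. Then*

$$\|G_{n,j}\|\le c,\qquad\|G_{n,j}-G_{n,j-1}\|\le ca_{j-1},\qquad\sum_{j\le n}\|G_{n,j}\|^2=o(n).$$

**Proof.** Put $d_j=a_j^{-1}-a_{j-1}^{-1}$. Then $G_{n,n}=-M^{-1}$ and

$$G_{n,j-1}=G_{n,j}-a_{j-1}(M-d_jI)G_{n,j}+a_{j-1}d_jM^{-1}.$$

For some $\mu>0$ and all $j$ beyond a fixed index, this gives

$$\|G_{n,j-1}\|\le(1-\mu a_{j-1})\|G_{n,j}\|+ca_{j-1}d_j.$$

Backward induction proves the first bound, and the second follows from the recursion. Divide the last inequality by $a_{j-1}$, use $a_j\le a_{j-1}$ and sum over $j$. This gives $\sum_j\|G_{n,j}\|=O(1/a_n)=o(n)$, which implies the third bound. □

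**Proof of Theorem 2.1:**

(i). Fix an integer $\kappa>\bar J(\theta^0)$. The set $K_0=\{\bar J\le\kappa+1\}$ is compact, so for small $\delta>0$ its closed $\delta$-neighborhood $K$ in $D$ lies in $\Theta$. Take $B$ from (A3), and choose $\rho\ge B+1$ with $\rho\delta^2/2\ge\kappa+1-\bar J(\theta^0)$. Define the continuous function

$$v(\theta)=\min_{y\in D}\Big\{\bar J(y)+\frac\rho2\|y-\theta\|^2\Big\}\le\bar J(\theta),$$

and let $y(\theta)$ be a Borel choice of minimizer. If $v(\theta)\le\kappa+1$, then $y=y(\theta)\in K_0$, $\theta\in K$, and

$$\langle f(y)+\rho(y-\theta),\,z-y\rangle\ge0\qquad\forall z\in D.\tag{2.3}$$

Taking $z=\theta$ and using (A3), we get $\langle f(\theta),\theta-y\rangle\ge\|\theta-y\|^2$.

Apply (2.2) with $y_m=y(\theta_{k_m})$. For all large $m$ such that $v(\theta_{k_m})\le\kappa+1$,

$$v(\theta_{k_{m+1}})\le v(\theta_{k_m})-\alpha_m\eta_{m+1}\|\theta_{k_m}-y_m\|^2+e_m,\tag{2.4}$$

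where

$$e_m=I_m\big(-\rho\alpha_m\langle\zeta_{m+1},\theta_{k_m}-y_m\rangle+c\alpha_m^2R_{m+1}^2\big).$$

The series $\sum e_m$ converges a.s. Indeed, its martingale part is bounded in $L^2$, its bias terms are $O(m^{-\nu-\beta})$, and (2.1) covers the rest.

Suppose that $\bar J(\theta_{k_m})\le\kappa$ infinitely often. Start (2.4) at such an index, so late that all subsequent partial sums of $e_m$ are less than 1. By induction, $v(\theta_{k_m})\le\kappa+1$ from then on. Hence $v(\theta_{k_m})$ converges and $\sum\alpha_m\eta_{m+1}\|\theta_{k_m}-y_m\|^2<\infty$.

Since $\sum\alpha_m\eta_{m+1}\ge\sum a_n=\infty$, the points $\theta_{k_m}$ and $y_m$ have a common limit in $K_0$ along a subsequence. By (2.3) and (A3), this limit is $\theta^0$. Thus $v(\theta_{k_m})\to\bar J(\theta^0)$, which forces $\bar J(y_m)\to\bar J(\theta^0)$ and $\theta_{k_m}-y_m\to0$. The minimizer is unique, so $\theta_{k_m}\to\theta^0$. Lemma 2.1 extends this to all $\theta_n$. Taking the union over $\kappa$ proves (i).

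(ii). Write $x_n=\theta_n-\theta^0$. Now let $K\subset\Theta$ be a closed ball about $\theta^0$ on which $\langle f(\theta),\theta-\theta^0\rangle\ge\mu\|\theta-\theta^0\|^2$, with $\mu>0$. By (i), $I_m=1$ for all large $m$, a.s. We first show that

$$\sum_{m\ge1}\eta_{m+1}\|x_{k_m}\|^2/\sqrt{k_m}<\infty\quad\text{a.s.}\tag{2.5}$$

Put $\omega_m=1/(\alpha_m\sqrt{k_m})$. By (A1), $\omega_{m+1}\le\omega_m+o(1)\eta_{m+1}/\sqrt{k_m}$. Also, $\|x_{k_{m+1}}\|^2\le\|x_{k_m}\|^2+c\alpha_mR_{m+1}$. So (2.2) with $y=\theta^0$ gives, for large $m$,

$$\omega_{m+1}\|x_{k_{m+1}}\|^2-\omega_m\|x_{k_m}\|^2\le\frac{-\mu\eta_{m+1}\|x_{k_m}\|^2-2\langle\tilde\zeta_{m+1},x_{k_m}\rangle+c\alpha_mR_{m+1}^2+ck_m^{-\beta}}{\sqrt{k_m}}.$$

The last two terms are summable. The martingale term has conditional variance at most $c\|x_{k_m}\|^2/k_m$. A square integrable martingale converges where its predictable variation is finite, and is of smaller order than that variation elsewhere. If $Q_m$ denotes the partial sum in (2.5), it follows that $\mu Q_m\le O(1)+o(Q_m)$. This proves (2.5).

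Define $z_{n+1}$ by $x_{n+1}=(I-a_nM)x_n-a_nz_{n+1}$. By Lemma 2.2,

$$\sum_{j=1}^nx_j=O(1)-\sum_{j<n}A_{n,j}z_{j+1}.\tag{2.6}$$

The projection is eventually inactive, so $z_{n+1}=f_{n+1}-Mx_n$ for large $n$. Over a late cycle $m+1$, the sum of the $\|z_n\|$ is therefore at most $cR_{m+1}$, and the sum of the $z_n$ is $\tilde\zeta_{m+1}+O(r_m)$, where

$$r_m=\eta_{m+1}\|x_{k_m}\|^2+\alpha_mR_{m+1}^2+k_m^{-\beta}.$$

Replacing $A_{n,j}$ by $A_{n,k_m}$ within this cycle costs another $O(r_m)$.

Let $\sigma(n)=\max\{m:k_m\le n\}$. By (2.1) and (2.5), $\sum r_m/\sqrt{k_m}<\infty$, so $\sum_{1\le m<\sigma(n)}r_m=o(\sqrt n)$. The unfinished cycle contributes $o(\sqrt n)$ by (2.1). Thus (2.6) becomes

$$\sum_{j=1}^nx_j=-\sum_{m<\sigma(n)}(M^{-1}+G_{n,k_m})\tilde\zeta_{m+1}+o(\sqrt n)\quad\text{a.s.}$$

Set $G_{n,j}=0$ for $j>n$. The $k_m$ are distinct, so Doob's inequality bounds the second moment of the sum involving $G_{n,k_m}$ by $c\sum_j\|G_{n,j}\|^2=o(n)$.

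Finally, (A5) and the martingale strong law give $k_m/m\to\bar\eta$, and hence $\sigma(n)/n\to1/\bar\eta$, a.s. The conditional covariances of $\tilde\zeta_{m+1}$ tend to $S$ a.s., and Lyapunov's condition holds. The martingale invariance principle and a random time change give

$$n^{-1/2}\sum_{m<\sigma(n)}\tilde\zeta_{m+1}\xrightarrow{d}N(0,S/\bar\eta).$$

This proves (ii). □

## 3 Asymptotic Efficiency of the PARMSR Algorithm with Averaging for Max-Plus Networks

### 3.1 Model and Main Result

Take a finite directed graph, with loops and parallel arcs allowed, in which every node has an incoming arc. An arc $e$ has origin $o(e)$, end $h(e)$ and weight $w_e(\theta,u)$.

Customer $t\ge1$ carries a mark $u_t$, and $\tau_t\ge0$ is the time until the next arrival. The sequences $\{u_t\}$ and $\{\tau_t\}$ are i.i.d. and independent of each other. The customers $nL<t\le(n+1)L$ form iteration $n$ and are served with the parameter $\tilde\theta_t=\theta_n$. Starting from $W_0=0$, let

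$$V_t^e=W_{t-1}^{o(e)}+w_e(\tilde\theta_t,u_t),\qquad W_t^j=\Big(\max_{h(e)=j}V_t^e-\tau_t\Big)^+,\qquad J_t=\max_eV_t^e.\tag{3.1}$$

This is an open max-plus linear system [2], and $J_t$ is the sojourn time of customer $t$. One node with one loop gives the $GI/G/1$ queue. For a tandem or acyclic fork-join network of first-come-first-served single servers, the nodes are the stations. There is one arc for each directed route, including routes of a single station, and its weight is the total service time on the route.

The IPA recursion differentiates (3.1) along the maximizing arcs, with ties broken by a fixed rule. Starting from $Z_0=0$, it reads

$$Z_t^j=1\{W_t^j>0\}\big(Z_{t-1}^{o(e_j)}+\nabla w_{e_j}(\tilde\theta_t,u_t)\big),\qquad Y_t=Z_{t-1}^{o(e^*)}+\nabla w_{e^*}(\tilde\theta_t,u_t).$$

Here $e_j$ attains the maximum at node $j$, and $e^*$ attains $J_t$. The algorithm is (1.2) with

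$$f_{n+1}=\frac1L\sum_{t=nL+1}^{(n+1)L}Y_t+\nabla C(\theta_n).\tag{3.2}$$

The regeneration times $k_m$ are the successive $n$ with $W_{nL}=0$.

An argument $\theta$, as in $J_t(\theta)$ or $Y_t(\theta)$, refers to the *frozen run*. This run starts empty and uses the same inputs with the constant parameter $\theta$. Inequalities between vectors are componentwise, and $\mathbf 1=(1,\dots,1)'$.

**(B1).** $D=\{\theta:\theta^-\le\theta\le\theta^+\}$ is a box, and $C$ is convex with a Lipschitz gradient on $D$.

**(B2).** Each $w_e(\cdot,u)$ is nonnegative, differentiable, convex and nondecreasing in every coordinate. A function $b(u)\ge1$ bounds $w_e$, $\|\nabla w_e\|$ and the Lipschitz constant of $\nabla w_e$ on $D$. With $b_t=b(u_t)$, we have $\mathsf E\,b_1^q<\infty$ for some $q>(4\nu+3)/(2\nu-1)$.

**(B3).** $\tau_1$ has finite variance, a bounded density and unbounded support. For distinct arcs $e,\tilde e$, the variable $w_e(\theta,u_1)-w_{\tilde e}(\theta,u_1)$ has a density bounded uniformly in $\theta\in D$.

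None of these conditions compares service times with interarrival times. A coordinate in which all weights decrease, such as a service rate, is covered by changing its sign. The last part of (B3) is void for a single queue. It holds for acyclic fork-join networks whose stations have independent service times with uniformly bounded densities. Note that $q>7$, and that $q=7/(2\nu-1)$ is enough. For comparison, [20, Theorem 4.1] needs cycle moments of order greater than $8/(2\nu-1)$.

**Theorem 3.1** *Suppose that (A1), (A2) and (B1)–(B3) hold. Then, for every $L\ge1$ and every $\theta_0\in D$, the algorithm (1.2), (3.2) has the following properties.*

*(i) Almost surely, $\theta_n\to\theta^0$ and $t^{-1}\sum_{s\le t}\big(J_s+C(\tilde\theta_s)\big)\to\bar J(\theta^0)$.*

*(ii) With $N_n=nL$,*

$$\sqrt{N_n}\,(\bar\theta_n-\theta^0)\xrightarrow{d}N(0,M^{-1}\Sigma M^{-1}),$$

*where $\Sigma$ is the covariance of the normal limit of $t^{-1/2}\sum_{s\le t}\big(Y_s(\theta^0)+\nabla C(\theta^0)\big)$. In particular, the limit does not depend on $L$ or on how far $D$ extends into overload.*

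**Remark 3.1** Consider $l$ independent exponential stations in tandem, with mean service times $\theta^i$, Poisson arrivals of rate 1, and $C(\theta)=\sum_iC_i/\theta^i$, where $C_i>0$. Then $\bar J(\theta)=\sum_i\theta^i/(1-\theta^i)+C(\theta)$ if all $\theta^i<1$, and $\bar J(\theta)=\infty$ otherwise. The optimizer has coordinates $\sqrt{C_i}/(1+\sqrt{C_i})$. Theorem 3.1 applies to every compact box in $(0,\infty)^l$ that contains this point in its interior.

### 3.2 The Stability Region

A *chain* from $r$ to $t$ is a sequence of arcs $e_r,\dots,e_t$ with $h(e_s)=o(e_{s+1})$. Its *weight* is $\sum_{s=r}^tw_{e_s}(\tilde\theta_s,u_s)$, and its *value* is its weight minus $\sum_{s=r}^{t-1}\tau_s$. Induction in (3.1) gives three facts:

- $V_t^e$ is the largest value of a chain that ends with $e_t=e$.
- $Y_t$ is the sum of the gradients $\nabla w_{e_s}(\tilde\theta_s,u_s)$ along a chain of value $J_t$. In particular, $Y_t\ge0$.
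- $J_t$ and $W_t$ are nondecreasing in all the parameters used, and $J_t\le J_{t-1}+b_t$, where $J_0=0$.

Let $H_{r,t}(\theta)$ be the largest weight of a chain from $r+1$ to $t$ at the constant parameter $\theta$. The corresponding value is

$$\Xi_{r,t}(\theta)=H_{r,t}(\theta)-\sum_{r<s<t}\tau_s,$$

so that $J_t(\theta)=\max_{0\le r<t}\Xi_{r,t}(\theta)$. Hence $\mathsf EJ_t(\theta)$ increases with $t$ to $\bar J_0(\theta):=\bar J(\theta)-C(\theta)$. As a supremum of continuous convex functions, $\bar J_0$ is convex and lower semicontinuous.

Since $H$ is subadditive, the limit $\gamma(\theta)=\lim_t\mathsf EH_{0,t}(\theta)/t$ exists. It is nondecreasing in $\theta$, and Lipschitz with constant $\mathsf Eb_1$.

Let $\eta(\theta)=\min\{n\ge1:W_{nL}(\theta)=0\}$ and $\Lambda(\theta)=\sum_{t\le L\eta(\theta)}b_t$. The next lemma is a form of the saturation rule of Baccelli and Foss [3]. We give a proof because we need the critical case and the bound (3.3).

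**Lemma 3.1** *Under (B1)–(B3), $\Theta=\{\theta\in D:\gamma(\theta)<\mathsf E\tau_1\}$. For $\theta\in\Theta$, we have $\mathsf E\Lambda(\theta)^q<\infty$ and*

$$\gamma(\theta)\le\mathsf E\tau_1-\mathsf E\big(\tau_1-\bar J_0(\theta)\big)^+.\tag{3.3}$$

**Proof.** We work with the frozen run. Along any chain,

$$V_s^{e_s}\ge w_{e_s}(\theta,u_s)+V_{s-1}^{e_{s-1}}-\min(\tau_{s-1},J_{s-1}).$$

Therefore $H_{0,t}\le J_t+\sum_{s<t}\min(\tau_s,J_s)$. Suppose that $\theta\in\Theta$. Since $\tau_s$ is independent of $J_s$ and $\mathsf EJ_s\le\bar J_0(\theta)$, Jensen's inequality gives (3.3). The support of $\tau_1$ is unbounded, so $\gamma(\theta)<\mathsf E\tau_1$.

Conversely, suppose that $\gamma(\theta)<\mathsf E\tau_1$. Choose a multiple $T$ of $L$ with $\mathsf EH_{0,T}<T\,\mathsf E\tau_1$. For each block $(t,t+T]$, where $t$ is a multiple of $T$, let

$$\xi=H_{t,t+T}-\sum_{t<s\le t+T}\tau_s,\qquad \bar b=\sum_{t<s\le t+T}b_s.\tag{3.4}$$

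Then $\|W_{t+T}\|_\infty\le\max(\|W_t\|_\infty+\xi,\ \bar b)$. Choose $x>0$ so that $\hat\xi=\max(\xi,\bar b-x)$ has negative mean. We obtain

$$(\|W_{t+T}\|_\infty-x)^+\le\big((\|W_t\|_\infty-x)^++\hat\xi\big)^+.$$

So $\|W\|_\infty\le x$ at every descending ladder epoch of the random walk with increments $\hat\xi$. The block following such an epoch ends with an empty network if its last interarrival time exceeds $x+\bar b$. This event has positive probability. Thus $L\eta(\theta)/T$ is at most the total length of the i.i.d. ladder segments up to a geometrically distributed stopping time.

We use two standard facts [13, Sections 3.3 and 1.5]. First, the descending ladder times of a walk with negative drift are in $L^q$ if the positive parts of its increments are. Second, a sum of i.i.d. $L^q$ variables up to a stopping time in $L^q$ is in $L^q$. Since $\hat\xi^+\le\bar b$, these facts give $\eta(\theta)\in L^q$, and then $\Lambda(\theta)\in L^q$.

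The sum of $J_t$ over the first cycle is at most $\Lambda(\theta)^2$. By the renewal-reward theorem, $\bar J_0(\theta)$ is finite and is the almost sure time average of $J_t(\theta)$. □

### 3.3 Cycles That Start in the Stability Region

Put $c_0=1+\max_D\|\nabla C\|$. Since $Y_t\ge0$ and $D$ is a box,

$$\theta_{n+1}\le\theta_n+c_0a_n\mathbf 1\qquad\text{for all }n.\tag{3.5}$$

This holds whatever the state of the network.

**Lemma 3.2** *Under the conditions of Theorem 3.1, conditions (A3)–(A5) hold.*

**Proof.** By Lemma 3.1, $\Theta$ is open in $D$. Each of its points has a neighborhood in $D$ on which $(\theta+\delta\mathbf 1)\wedge\theta^+\le\vartheta$, for some fixed $\delta>0$ and $\vartheta\in\Theta$. By compactness, it suffices to prove the estimates on one such neighborhood. Start all runs empty, with the same inputs, and write $\Lambda=\Lambda(\vartheta)$.

(i). *Domination.* A frozen cycle at $\theta\le\vartheta$ ends by iteration $\eta(\vartheta)$. In it $\|Y_t\|\le\Lambda$, so its variable $R$ is at most $c\Lambda^2$.

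Now consider a cycle of the algorithm under $P_{k,\theta}$. For large $k$, (3.5) keeps the parameter below $\vartheta$ for $\sqrt k$ iterations. Hence $\min(\eta,\eta(\vartheta))\le\sqrt k$ implies $\eta\le\eta(\vartheta)$ and $R\le c\Lambda^2$. It follows that

$$\eta^*\le\Lambda,\qquad R\,1\{R\le\sqrt k\}\le c\Lambda^2,\qquad P_{k,\theta}(R>x)\le P(c\Lambda^2>x)\le cx^{-q/2}\tag{3.6}$$

for $0<x\le\sqrt k$.

(ii). *Comparison.* Fix $\Delta>0$ and $\lambda\ge1$. Say that the frozen cycle at $\theta$ has a *near tie* if, for some $t\le L\eta(\theta)$, two of the numbers $\tau_t$ and $V_t^e(\theta)$, with $e$ ranging over the arcs, are within $2\Delta\lambda$ of each other. By (B3), this happens at step $t$ with conditional probability at most $c\Delta\lambda$ given the past. The event $\{t\le L\eta(\theta)\}$ is determined by that past. So

$$P(\text{near tie})\le c\Delta\lambda\,\mathsf E\eta(\vartheta).\tag{3.7}$$

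Take a second run whose parameters stay within $\Delta$ of $\theta$ during its first cycle, and suppose that $\Lambda\le\lambda$. Until one of the two cycles ends, corresponding chain values differ by at most $\Delta\lambda$. If there is no near tie, the runs therefore have the same maximizing arcs and the same idle nodes. Their cycles then end together, and the sums of their gradient estimates differ by at most $c\Delta\lambda^2$.

(iii). *The gradient.* Let $F(\theta)$ be the sum of the estimates (3.2) over the first frozen cycle. Apply (ii) to two frozen runs, letting first $\Delta\to0$ and then $\lambda\to\infty$. This shows that $\eta(\theta)$ and $F(\theta)$ are continuous in probability. They are dominated by $c\Lambda^2$, so they are continuous in $L^2$. Thus $g(\theta)=\mathsf EF(\theta)/\mathsf E\eta(\theta)$ is continuous on $\Theta$.

We identify $g$ by the convexity argument of Hu [14]. For $\theta,y\in\Theta$, we have $J_t(y)\ge J_t(\theta)+\langle Y_t(\theta),y-\theta\rangle$. Add the corresponding inequality for $C$ and average over $t$ to get

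$$\bar J(y)\ge\bar J(\theta)+\langle g(\theta),y-\theta\rangle.$$

Interchanging $y$ and $\theta$ and using the continuity of $g$ shows that $\nabla\bar J=g$. Convexity and (A2) give the remaining parts of (A3).

(iv). *Bias and covariance.* The variable $\zeta(\theta)=F(\theta)-\eta(\theta)f(\theta)$ has mean zero. Take $\lambda=k^{\nu/(q+3)}$. On $\{\Lambda\le\lambda\}$ and for large $k$, the cycle of the algorithm is regular, and its parameter stays within $\Delta=ca_k\lambda^2$ of $\theta$. By (3.6) and (ii),

$$\mathsf E\big[\|\zeta^*-\zeta(\theta)\|+|\eta^*-\eta(\theta)|\big]\le c\,\mathsf E[\Lambda^2;\Lambda>\lambda]+c\Delta\lambda^3\le c(\lambda^{2-q}+a_k\lambda^5)\le ck^{-\beta},$$

where $\beta=\nu(q-2)/(q+3)$. By (B2), $\beta>1/2$. Together with (3.6), this proves (A4).

The differences in the last display are dominated by $c\Lambda^2$, so they also tend to zero in $L^2$, uniformly in $\theta$. With (iii), this proves (A5) for $\bar\eta=\mathsf E\eta(\theta^0)$ and $S=\mathsf E[\zeta(\theta^0)\zeta(\theta^0)']$. □

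## 4 Return of the PARMSR Algorithm to the Stability Region

The conditions of Theorem 3.1 are in force throughout this section.

**Theorem 4.1** *There is a deterministic compact set $K\subset\Theta$ such that, almost surely, $W_{nL}=0$ and $\theta_n\in K$ hold together for infinitely many $n$.*

The proof uses three lemmas. The first concerns only the inputs.

**Lemma 4.1** *For each $\vartheta\in\Theta$ there is $\kappa>0$ such that, for every fixed $c$, almost surely and uniformly in $nL\le r<t\le nL+c/a_n$,*

$$\Xi_{r,t}(\vartheta)\le-\kappa(t-r)+o(1/a_n),\qquad\sum_{r<s\le t}b_s\le(t-r)\mathsf Eb_1+o(1/a_n).$$

**Proof.** Use the blocks of length $T$ from the proof of Lemma 3.1, at the parameter $\vartheta$. Let $v_i$ be the centered version of $\xi$, of $\bar b$, or of the total interarrival time in block $i$. These variables are i.i.d. and square integrable, so $\sum_ia_{iT/L}v_i$ converges a.s.

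By summation by parts, every sum of consecutive $v_i$ over blocks meeting the stated range is $o(1/a_n)$, uniformly. This includes single terms. By subadditivity, $\Xi_{r,t}(\vartheta)$ is at most the sum of $\xi$ over the complete blocks in $(r,t]$, plus at most two variables $\bar b$, plus $\tau_t$. The first bound follows with $\kappa=-\mathsf E\xi/T$. The second follows by covering $(r,t]$ with blocks. □

Fix $\epsilon>0$ with $\theta^-+c_0\epsilon\mathbf 1\le\theta^0$, and let $\ell_n=\lfloor\epsilon/a_n\rfloor$. *Stage $n$* consists of the iterations $n\le j<n+\ell_n$ and their customers.

For each coordinate $i$, let $n_i$ be the first $j\ge n$ at which $\theta_j^i$ equals its lower bound, with $n_i=\infty$ if there is none. Call coordinate $i$ *free* at iteration $j$ if $j<n_i$. By (3.5), a coordinate that is no longer free stays at or below the corresponding coordinate of $\theta^0$ for the rest of the stage.

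Call the customers of the iterations $n_i-1$ *exceptional*. There are at most $lL$ of them in the stage. The other customers form at most $l+1$ intervals, which we call *stretches*. On each stretch the set of free coordinates is constant. For a customer $t$ in a stretch, put

$$U_t=\sum_{i\text{ free}}Y_t^i\ge0.$$

**Lemma 4.2** *There are deterministic constants $c_1,c_2$ such that, on every sample path and in every stage $n$,*

$$\sum_{t\text{ in a stretch}}U_t\le c_1/a_n,\tag{4.1}$$

*and, whenever the interval $(r,t]$ lies in one stretch,*

$$J_t\le\max\Big\{J_r+\Xi_{r,t}(\theta^0),\ \max_{r\le s<t}\Xi_{s,t}(\theta^0)\Big\}+c_2U_t.\tag{4.2}$$

**Proof.** For $n\le j\le n_i-2$, the update of coordinate $i$ is not clipped from below. Hence $a_jf_{j+1}^i\le\theta_j^i-\theta_{j+1}^i$. Sum over those $j$ that lie in the stage. By (3.2), the total of $Y_t^i$ over their customers is at most

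$$L(\operatorname{diam}D+c_0\epsilon)/a_{n+\ell_n}\le c/a_n.$$

These customers include every nonexceptional customer for which $i$ is free. Summing over $i$ gives (4.1).

For (4.2), take the chain of value $J_t$ whose gradients sum to $Y_t$. For each of its steps $s\in(r,t]$, convexity gives

$$\begin{aligned}w_{e_s}(\tilde\theta_s,u_s)-w_{e_s}(\theta^0,u_s)&\le\langle\nabla w_{e_s}(\tilde\theta_s,u_s),\tilde\theta_s-\theta^0\rangle\\&\le\operatorname{diam}D\sum_{i\text{ free}}\partial_iw_{e_s}(\tilde\theta_s,u_s).\end{aligned}$$

The second inequality holds because the gradient is nonnegative and the other coordinates of $\tilde\theta_s-\theta^0$ are nonpositive.

So replacing the parameter by $\theta^0$ on $(r,t]$ lowers the value of the chain by at most $(\operatorname{diam}D)U_t$. If the chain starts at or before $r$, its new value is at most $J_r+\Xi_{r,t}(\theta^0)$. If it starts at $s+1>r$, its new value is at most $\Xi_{s,t}(\theta^0)$. □

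**Lemma 4.3** *Almost surely, $a_{\lfloor t/L\rfloor}J_t\to0$.*

**Proof.** Take $\kappa$ from Lemma 4.1 for $\vartheta=\theta^0$. In stage $n$, let $r+1$ be the first customer of a stretch, and let $t$ lie in that stretch. We claim that, uniformly,

$$J_t\le\big(J_r-\kappa(t-r)\big)^++o(1/a_n).\tag{4.3}$$

Put $d=\lceil a_n^{-1/2}\rceil$. Over any $d$ customers, $J$ increases by at most $o(1/a_n)$, by Lemma 4.1. This proves (4.3) if $t-r\le d$.

Otherwise, (4.1) provides $t_1\in(t-d,t]$ with $U_{t_1}\le c_1/(a_nd)=o(1/a_n)$. Then (4.2) and Lemma 4.1 give (4.3) at $t_1$, and hence at $t$.

The exceptional customers are bounded in number, so the same inequality holds across them. Composing a bounded number of these inequalities, we obtain

$$J_t\le\big(J_{nL}-\kappa(t-nL)\big)^++o(1/a_n)\quad\text{throughout stage }n.\tag{4.4}$$

Let $y_n=a_nJ_{nL}$. Since $a_n$ is nonincreasing, (4.4) gives $y_{n+\ell_n}\le(y_n-\kappa L\epsilon)^++o(1)$. Thus $y_n\to0$ along a sequence of consecutive stages. Inequality (4.4) covers the customers within those stages. □

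Lemma 4.3 does not yet separate the parameter from the critical surface $\gamma(\theta)=\mathsf E\tau_1$. For that we apply (4.2) again, this time averaged over a short window.

**Proof of Theorem 4.1:**

We first fix the constants. Put

$$\bar c=\bar J_0(\theta^0)+1+5c_1c_2/\epsilon,\qquad\kappa_0=\tfrac12\mathsf E(\tau_1-\bar c)^+>0,\qquad K=\{\theta\in D:\gamma(\theta)\le\mathsf E\tau_1-\kappa_0\}.$$

By Lemma 3.1, $K$ is a compact subset of $\Theta$. Choose an integer $N\ge2l+2$ so large that $\delta=c_0\epsilon/N$ satisfies $3\delta\sqrt l\,\mathsf Eb_1\le\kappa_0$. Let $\mathcal G$ be the finite grid $(\theta^-+\delta\mathbb Z^l)\cap D$.

Divide the beginning of stage $n$ into $N$ deterministic *windows*, each of $2h$ iterations, where $h=\lfloor\ell_n/(2N)\rfloor$. We show that, with probability tending to one as $n\to\infty$, one of these windows contains a regeneration with parameter in $K$.

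(i). *A window with bounded mean sojourn time.* At least $N/2$ of the first $N-1$ windows have no exceptional customer. By (4.1), one of them has $\sum U_t\le2c_1/(Na_n)$. Select the first such window. For large $n$, the mean of $U_t$ over its second half is at most $5c_1/\epsilon$.

Let $r+1$ be its first customer. By Lemmas 4.1 and 4.3, almost surely for large $n$, we have $J_r+\Xi_{r,t}(\theta^0)<0$ throughout the second half. There (4.2) gives

$$J_t\le J_t(\theta^0)+c_2U_t.$$

Extend the inputs to negative times. Then $J_t(\theta^0)$ is dominated by the stationary ergodic sequence $\sup_{s<t}\Xi_{s,t}(\theta^0)$, whose mean is $\bar J_0(\theta^0)$. Apply the ergodic theorem to the second half of each of the $N$ deterministic windows. With probability tending to one,

$$\text{the mean of }J_t\text{ over the second half of the selected window is at most }\bar c.\tag{4.5}$$

(ii). *The parameter is then uniformly stable.* Let $j_1$ be the first iteration after the selected window. Let $\vartheta$ be the largest point of $\mathcal G$ with $\vartheta\le(\theta_{j_1}-\delta\mathbf 1)\vee\theta^-$, and put $\hat\vartheta=(\vartheta+3\delta\mathbf 1)\wedge\theta^+$. Since $2hc_0a_n\le\delta$, (3.5) gives

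$$\theta_j\ge\vartheta\quad(j_1-2h\le j\le j_1),\qquad\theta_j\le\hat\vartheta\quad(j_1\le j\le j_1+2h).\tag{4.6}$$

Choose $T_1$ such that $\mathsf EJ_{T_1}(y)>\bar c$ for every $y\in\mathcal G$ with $\bar J_0(y)>\bar c$. For large $n$, monotonicity and (4.6) give

$$J_t\ge\max_{t-T_1\le s<t}\Xi_{s,t}(\vartheta)$$

on the second half of the selected window.

For a fixed grid point $y$ in place of $\vartheta$, the right side is stationary and ergodic, with mean $\mathsf EJ_{T_1}(y)$. There are only finitely many pairs consisting of a window and a grid point. So (4.5) implies that $\bar J_0(\vartheta)\le\bar c$ with probability tending to one. On this event, (3.3) gives $\gamma(\vartheta)\le\mathsf E\tau_1-2\kappa_0$. The choice of $\delta$ then gives $\hat\vartheta\in K$.

(iii). *The network empties.* Let $t$ lie in the second half of the next window. By (4.6), a chain that ends at $t$ and starts at or before $j_1L$ has value at most $J_{j_1L}+\Xi_{j_1L,t}(\hat\vartheta)$. This is negative for large $n$, by Lemma 4.3 and by Lemma 4.1 applied to the finitely many possible $\hat\vartheta\in K$. Every other chain ending at $t$ has value at most $J_t(\hat\vartheta)$.

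Thus $J_t\le J_t(\hat\vartheta)$, and $W_t=0$ whenever $W_t(\hat\vartheta)=0$. For fixed $y\in\Theta$, the probability that the frozen run at $y$ has no regeneration at $h$ given consecutive update times is at most $\sum_{i\ge h}P(\eta(y)>i)$. This tends to zero. Taking again a finite union, we find with probability tending to one an index $j\ge n$ with $W_{jL}=0$ and $\theta_j\le\hat\vartheta$. Since $\gamma$ is nondecreasing, $\theta_j\in K$.

The event that such an index $j\ge n$ exists decreases with $n$, and its probability tends to one. It therefore has probability one for every $n$. □

**Proof of Theorem 3.1:**

By Lemma 3.2, conditions (A1)–(A5) hold, and $\bar J$ is bounded on the set $K$ of Theorem 4.1. Hence $P(\mathcal R)=1$. Theorem 2.1 gives $\theta_n\to\theta^0$ a.s. and

$$\sqrt{nL}\,(\bar\theta_n-\theta^0)\xrightarrow{d}N\big(0,\ L\bar\eta^{-1}M^{-1}SM^{-1}\big).$$

Apply the regenerative central limit theorem to the frozen run at $\theta^0$. It shows that

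$$t^{-1/2}\sum_{s\le t}\big(Y_s(\theta^0)+\nabla C(\theta^0)\big)\xrightarrow{d}N(0,LS/\bar\eta)$$

along $t=nL$. The same statement for $L=1$ gives convergence along all $t$, and defines $\Sigma$. Therefore $LS/\bar\eta=\Sigma$, which proves (ii).

It remains to treat the average cost. For small $\delta>0$, both $\theta^0\pm\delta\mathbf 1$ belong to $\Theta$. Almost surely there is a regeneration after which the parameter stays between these two points. From then on $J_t\le J_t(\theta^0+\delta\mathbf 1)$. Also $J_t\ge J_t(\theta^0-\delta\mathbf 1)$ once this lower frozen run has next emptied. Take time averages and let $\delta\to0$, using the continuity of $\bar J_0$ on $\Theta$. □

## 5 Failure of the PARMSR Algorithm without Monotonicity or Convexity

Convexity cannot simply be deleted from (B2). Take an $M/M/1$ queue with arrival rate 1, $D=[1/4,3]$ and $C(\theta)=1/\theta$. Let the service time be $\phi(\theta)u$, with $u$ exponential of mean 1. Here $\phi$ is smooth and nondecreasing, equals $\theta$ for $\theta\le2$, and is constant near 3. The optimizer is $1/2$. If $\theta_0=3$, however, then $Y_t=0$ for all $t$ and the parameter never moves.

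Monotonicity cannot be deleted either, even though the optimization problem is then still convex.

**Theorem 5.1** *There is an $M/G/1$ queue that satisfies all conditions of Theorem 3.1 except the monotonicity in (B2), and for which the following holds with $L=2$. With positive probability, the first busy period never ends, $\liminf_tJ_t/t>0$, and $\bar\theta_n$ does not converge to $\theta^0$.*

**Proof.** Take

$$D=[-1,1],\qquad C(\theta)=\theta,\qquad w(\theta,u)=u+\theta^2/2,\qquad\theta_0=1,\qquad a_n=(n+16)^{-3/4}.$$

Let $u_t$ and $\tau_t$ be exponential with means $1$ and $1+\epsilon^2/4$, where now $\epsilon=1/100$. By the Pollaczek-Khinchine formula, $\bar J$ is smooth with positive second derivative on $\Theta=\{\theta^2<\epsilon^2/2\}$. It tends to infinity at both ends of $\Theta$, and $f(0)=1$. So (A2) holds, with $\theta^0<0$.

During the first busy period, the algorithm follows the deterministic recursion

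$$\theta_{n+1}=\Pi_D\big(\theta_n-a_n(p_n+\tfrac32\theta_n)\big),\qquad p_{n+1}=p_n+2\theta_n,\qquad p_0=1.\tag{5.1}$$

We study (5.1) for all $n$.

(i). Let $Q_a(\theta,p)=2\theta^2+\frac32a\theta p+ap^2$. One unprojected step with gain $a$ is a linear map of determinant $1+a/2$. The form $Q_a$ is the determinant of a point and its image under this map. The step therefore multiplies $Q_a$ by $1+a/2$.

Moreover, $Q_{a_{n+1}}\ge(a_{n+1}/a_n)Q_{a_n}$ and $a_{n+1}^{-1}-a_n^{-1}\le1/2$. Hence $Q_{a_n}(\theta_n,p_n)$ does not decrease at an unprojected step. After a projected step, $|\theta_{n+1}|=1$ and the form is at least $2-9a_{n+1}/16\ge1$. Thus

$$Q_{a_n}(\theta_n,p_n)\ge1\qquad\text{for all }n.\tag{5.2}$$

(ii). Let $n$ be large and $h=\lceil a_n^{-1/2}\rceil$. Suppose that $\sum_{n\le j<n+3h}|\theta_j|\le3\epsilon h$. Then some $j_0$ in the first third of this range has $|\theta_{j_0}|\le3\epsilon$. By (5.2), $|p_{j_0}|\ge0.9\,a_n^{-1/2}$.

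Over the whole range, $p_j$ changes by at most $6\epsilon h$. So $a_j(p_j+\frac32\theta_j)$ has a constant sign and absolute value at least $1/(2h)$. The parameter therefore moves in one direction, by at least $1/(2h)$ per step, until it reaches an end of $D$. This gives $|\theta_j|\ge1/2-3\epsilon$ throughout the last third, contrary to the supposition.

Hence the mean of $|\theta_j|$ over each such range exceeds $\epsilon$. Since $h=o(n)$, we obtain $\liminf_nn^{-1}\sum_{j<n}\theta_j^2\ge\epsilon^2$.

(iii). With the deterministic parameters (5.1), put $X_t=\sum_{s\le t}(u_s+\tilde\theta_s^2/2-\tau_s)$. By (ii), $\liminf X_t/t\ge\epsilon^2/4$ a.s. Thus $\inf_t(X_t-u_1)$ is finite. It is independent of the unbounded variable $u_1$, so $P(X_t>0\text{ for all }t)>0$. On this event $W_t=X_t$, the first busy period never ends, and the algorithm follows (5.1) forever.

If $\bar\theta_n\to\theta^0<0$ on this event, then $p_n/n\to2\theta^0$. By (5.1), $\theta_n=1$ for all large $n$, which is a contradiction. □

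Theorem 3.1 thus removes uniform stability for a structured class of systems, and the examples show that some structure is needed. It does not replace [20] for general one-dependent regenerative processes, and it keeps the assumption that $\theta^0$ is interior to $D$. It is also purely asymptotic. We give no bound on the time needed to clear an initial overload, and for a fixed budget that time may be substantial.
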